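# What Does the Modified Cholesky Penalty Select in Linear Mixed-Effects Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bondell, Krishna and Ghosh (2010) select random effects by penalizing the diagonal of a modified Cholesky factor, and compute their estimate by a constrained EM algorithm. We ask whether it is the criterion or the algorithm that removes the effects. We consider a Gaussian model of fixed dimension with $m$ subjects, bounded clusters and covariates, and known error variance, and we treat the removal of a random effect as permanent. The penalty turns out to be avoidable on every effect listed after the first vanishing Cholesky pivot. In the published tuning range $1\ll\lambda\ll\sqrt m$, with probability tending to one, no minimizer near the truth selects the true random effects, unless the only null effect is the first. The algorithm removes effects by stalling. In the same range, with two or more null effects listed last, its probability of correct selection stays bounded away from one. When the null covariates are orthogonal we find the limit, which in balanced designs is 0.146 for two null effects and 0.025 for three. For $\sqrt m\ll\lambda\ll m$ the algorithm selects consistently under any ordering. A change of weights and one additional E-step give its output the oracle property throughout the published range, again under any ordering.

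**Keywords:** Adaptive lasso; Constrained EM algorithm; Gaussian orthogonal ensemble; Modified Cholesky decomposition; Nonnegative garrote; Oracle property.

## 1 Introduction

In a linear mixed-effects model (Laird and Ware, 1982), the $n_i$ responses of subject $i=1,\dots,m$ satisfy

$$y_i=X_i\beta+Z_ib_i^*+\varepsilon_i,\qquad b_i^*\sim N(0,\sigma^2\Psi),\quad \varepsilon_i\sim N(0,\sigma^2I),\tag{1.1}$$

with $p$ fixed effects, $q$ random effects, and independent $b_i^*$ and $\varepsilon_i$. A random effect is absent when its row and column of $\Psi$ vanish.

Bondell, Krishna and Ghosh (2010), hereafter BKG, use the decomposition $\Psi=D\Gamma\Gamma'D$ of Chen and Dunson (2003). They place an adaptive lasso penalty (Zou, 2006) on $\beta$ and on the diagonal matrix $D$, and leave the unit triangular matrix $\Gamma$ free. Their theory concerns the existence of a local optimum with the oracle property when the tuning parameter satisfies

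$$\lambda\to\infty,\qquad \lambda/\sqrt m\to0.\tag{1.2}$$

It does not say whether that optimum is the best one, or whether it is the one their algorithm computes.

Later methods penalize whole rows of the Cholesky factor (Ibrahim et al., 2011), the realized effects (Fan and Li, 2012), or a moment criterion (Ahn, Zhang and Lu, 2012; Chen, Wang and Yu, 2026). Two papers come closest to our question. Müller, Scealy and Welsh (2013) point out that $\Gamma$ is missing from the BKG penalty and that the order of the effects can matter. Yoshida and Yoshida (2022) penalize the variances directly, and show that the semidefinite constraint can keep even a bridge penalty from selecting consistently. We know of no analysis of the infimum of the BKG criterion or of the statistical behavior of its EM iterates.

In this article we give both analyses, for fixed dimension, bounded designs and known $\sigma^2$. The criterion offers no resistance to the return of any effect but the first, as long as some effect is present. The algorithm does remove effects, but under (1.2) it is inconsistent when several null effects are listed last. The mechanism behind the removals also shows how to obtain the oracle property for the estimate that is actually computed.

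Section 2 sets out the model. Section 3 evaluates the penalty and describes the algorithm. Section 4 states the asymptotic results, Section 5 applies them to particular designs, and Section 6 discusses their limits. Regularity conditions and proofs are in the Appendix.

## 2 The Re-parameterized Model

Let $D=\mathrm{diag}(d_1,\dots,d_q)$ with $d_j\ge0$, let $\Gamma=(\gamma_{jl})$ be lower triangular with unit diagonal, and put $L=D\Gamma$. Then $\Psi=LL'$ and $L_{jj}=d_j$. The row $L_j$ is zero if $d_j=0$. If $d_j>0$, however small, the entries of $L_j$ to the left of the diagonal are arbitrary.

As in the asymptotic theory of BKG, we hold $\sigma^2$ fixed, and we take it to be one. Thus $b_i^*=Lb_i$ with $b_i\sim N(0,I)$. We write $\phi=(\beta,\Psi)$ and $\theta=(\beta,L)$, and regard any function of $\phi$ also as a function of $\theta$.

### 2.1 The Likelihood

With $V_i=I+Z_i\Psi Z_i'$, minus twice the log-likelihood is, up to a constant,

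$$f(\phi)=\sum_{i=1}^m\left\{\log\det V_i+(y_i-X_i\beta)'V_i^{-1}(y_i-X_i\beta)\right\}.\tag{2.1}$$

The weights and starting values come from an initial estimate $\bar\phi=(\bar\beta,\bar\Psi)$, whose Cholesky factor $\bar L$ has diagonal $\bar d$. The maximum likelihood (ML) estimate of $\Psi$ can be singular, which leaves the weights undefined. We therefore allow any $\bar\phi$ with $\bar\Psi\succ0$ that is within $O_p(m^{-1})$ of the ML estimate. An example is the ML or REML estimate with $m^{-1}I$ added to its covariance matrix.

## 3 Penalized Selection and Estimation

### 3.1 The Penalty

The criterion to be minimized is

$$F(\theta)=f(\theta)+\lambda P(\theta),\qquad P(\theta)=\sum_{j=1}^p\frac{|\beta_j|}{|\bar\beta_j|}+\sum_{j=1}^qw_jd_j,\qquad w_j=\frac1{\bar d_j\,\bar\Psi_{jj}^{\,\nu}}.\tag{3.1}$$

BKG use $\nu=0$. We include the exponent $\nu\ge0$ for later use.

For $\Psi\succeq0$, let $a(\Psi)$ be the order of its first vanishing leading principal minor, or $q+1$ if there is none. For $j<a(\Psi)$, let $d_j(\Psi)^2$ be the ratio of the leading minors of orders $j$ and $j-1$. Define

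$$\underline P(\Psi)=\sum_{j<a(\Psi)}w_jd_j(\Psi),$$

and let $\underline F(\phi)$ be the criterion (3.1) with $\sum w_jd_j$ replaced by $\underline P(\Psi)$. Let $E_{jl}$ be the matrix whose only nonzero entry is a one in position $(j,l)$.

**Theorem 1.** *For any data, any $\lambda>0$ and any positive weights:*

*(a) The smallest possible value of $\liminf\sum w_jd_j$ as $D\Gamma\Gamma'D\to\Psi$ is $\underline P(\Psi)$.*

*(b) If $(\beta,D\Gamma\Gamma'D)\to(\tilde\beta,\tilde\Psi)$ along a minimizing sequence for $F$, then the limit minimizes $\underline F$, and $d_j\to0$ exactly for $j\ge a(\tilde\Psi)$.*

*(c) If $\Psi\ne0$ and $\Psi_{jj}=0$ for some $j\ge2$, then there is an $l$ with $\Psi_{ll}>0$ such that $\underline P$ is constant along the curve $(I+\epsilon E_{jl})\Psi(I+\epsilon E_{jl})'$, on which effect $j$ has variance $\epsilon^2\Psi_{ll}$.*

For instance, let $q=2$, $d_1=d_2=\epsilon$ and $\gamma_{21}=1/\epsilon$. As $\epsilon\to0$, the matrix $\Psi$ tends to $\mathrm{diag}(0,1)$ while its penalty tends to zero.

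If selection is read from the limit of $d$, part (b) shows that the criterion can only truncate the list of effects. From now on we read it from the fitted model, so that effect $j$ is selected when $\Psi_{jj}>0$.

### 3.2 Computation and Tuning

#### 3.2.1 The Constrained EM Algorithm

The algorithm starts at $\theta_1=(\bar\beta,\bar L)$. The E-step at $\theta$ forms

$$g_\theta(\tilde\theta)=\sum_iE_\theta\left(|y_i-X_i\tilde\beta-Z_i\tilde Lb_i|^2\mid y_i\right)+\text{constant},\qquad Q_\theta=g_\theta+\lambda P.$$

We choose the constant so that $g_\theta(\theta)=f(\theta)$. The EM inequality then gives $g_\theta\ge f$. The M-step alternates two minimizations of $Q_\theta$.

* The *$d$-step* holds $\Gamma$ fixed. It minimizes over $\beta$ and over factors $u_j\ge0$ that multiply the rows of $L$.
* The *$\gamma$-step* holds $(\beta,d)$ fixed. It minimizes over the entries to the left of the diagonal in the nonzero rows of $L$. This is update (B.4) of BKG.

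An effect whose row becomes zero is *removed*, and we take removal to be permanent. Each M-step consists of any finite positive number of cycles, a cycle being a $d$-step followed by a $\gamma$-step. The number may depend on the data and on the iteration. M-step $t$ leads from $\theta_t$ to $\theta_{t+1}$. The *output* $\hat\phi$ is any limit point of $(\beta_t,L_tL_t')$.

#### 3.2.2 Choice of tuning parameter

BKG choose $\lambda$ from a grid by a criterion of BIC type. We use

$$\mathrm{BIC}_\lambda=f(\hat\phi)+\left\{p_\lambda+q_\lambda(q_\lambda+1)/2\right\}\log\sum_in_i,\tag{3.2}$$

where $p_\lambda$ and $q_\lambda$ count the fixed and random effects selected by the output.

## 4 Asymptotic Properties

Let $\phi_0=(\beta_0,\Psi_0)$ be the true value. Let $S=\{j:\Psi_{0,jj}>0\}$ have $s$ elements, and let its complement $N$, the set of null random effects, have $k$ elements. Put $M=E(Z_1'Z_1)$, and let $\phi^{\rm or}$ be the ML estimate in the true submodel. An estimate has the *oracle property* if it selects the true fixed and random effects with probability tending to one and equals $\phi^{\rm or}+o_p(m^{-1/2})$.

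All results in this section assume conditions (i)–(iv) of Appendix A.1, and $\mathcal B$ is the fixed ball about $\phi_0$ introduced there.

**Theorem 2.** *Let $\nu\ge0$, let (1.2) hold, and suppose that $N\ne\{1\}$. With probability tending to one, no local minimizer of $\underline F$ in the interior of $\mathcal B$ selects the true random effects.*

**Remark 1.** This is compatible with the existence of a local optimum in the coordinates $(d,\Gamma)$. If $d_j$ and the off-diagonal entries in row and column $j$ of $\Gamma$ vanish, then $\partial f/\partial d_j=0$ whatever the data. The better fits supplied by Theorem 1(c) are close in $\Psi$ but far away in $\Gamma$.

We turn to the algorithm. Let $\zeta$ be a centered Gaussian symmetric $k\times k$ matrix whose covariance is the efficient Fisher information for $\Psi_{NN}$ at $\phi_0$, and put

$$\alpha=\Pr(\zeta\succ0).\tag{4.1}$$

By symmetry, $\alpha=1/2$ for $k=1$ and $\alpha<1/2$ for $k\ge2$.

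**Theorem 3.** *Let $\nu=0$, let (1.2) hold, and let the null random effects be listed last. Let $\alpha_m$ be the probability that the output selects the true random effects.*

*(a) If $k\ge2$, then $\alpha\le\liminf\alpha_m\le\limsup\alpha_m<1$.*

*(b) If $k\ge2$ and $M_{j,s+1}=0$ for all $j>s+1$, then $\alpha_m\to\alpha$.*

*(c) If $k=1$ and $\lambda=o(m^{1/4})$, then $\alpha_m\to1/2$.*

**Theorem 4.** *Let the effects be listed in any order, and let $\nu\ge0$. Suppose that $\lambda\to\infty$, $\lambda=o(m)$ and $\lambda/m^{(1-\nu)/2}\to\infty$.*

*(a) With probability tending to one, the first $d$-step removes exactly the null random effects, and the output selects the true fixed and random effects. Moreover, $\hat\phi-\phi_0=O_p(m^{-1/2}+\lambda/m)$.*

*(b) Suppose also that $\lambda=o(\sqrt m)$, and that either the null random effects are listed last or the first M-step is stopped after its first $d$-step. Then the output has the oracle property.*

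**Remark 2.** The first $d$-step is a nonnegative garrote (Breiman, 1995) and does not depend on the ordering. Ahn et al. (2012) use a similar rescaling of $\Psi$ with a moment criterion. Setting $u_j=0$ saves $\lambda\bar\Psi_{jj}^{-\nu}$ in penalty and raises $g$ by an amount of order $m\bar\Psi_{jj}$. For a null effect this amount can be of order $\sqrt m$, although $f$ changes by only $O_p(1)$.

Every $\nu>0$ leaves room for (1.2), and $\nu=1$ covers the whole range. The published weights are the borderline case in which no room is left. By Theorem 2, the oracle output in Theorem 4(b) is not a local minimizer of $\underline F$ when $N\neq\{1\}$, so the selection is due to the algorithm stalling.

**Corollary 1.** *Let $\nu=0$, $k\ge2$ and $\beta_0\ne0$, with the null random effects listed last. No sequence with $\lambda\to\infty$ and $\lambda=o(m)$ gives the output the oracle property.*

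**Corollary 2.** *Let $\nu=0$, with the effects in any order. Suppose that the grid is finite and nonrandom, has maximum $o(m)$, and contains a value with $\sqrt m\ll\lambda\ll\sqrt{m\log m}$. Then the output chosen by (3.2) selects the true fixed and random effects with probability tending to one.*

## 5 Examples

Consider first a balanced design, with $Z_i'Z_i=M$ for every subject. At the true value $Z_i'V_i^{-1}Z_i=\Omega^{-1}$, where $\Omega=\Psi_0+M^{-1}$. The information for $\Psi$ is that of a normal covariance matrix $\Omega$, so the efficient information for $\Psi_{NN}$ is that of a normal covariance matrix $\Omega_{NN}$. Hence $\Omega_{NN}^{1/2}\zeta\,\Omega_{NN}^{1/2}$ belongs to the Gaussian orthogonal ensemble, and $\alpha$ depends only on $k$. Its first values are known (Dedieu and Malajovich, 2008).

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $\alpha$ | $1/2$ | $(2-\sqrt2)/4\approx0.146$ | $(\pi-2\sqrt2)/(4\pi)\approx0.025$ |

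For large $k$, $\log\alpha\sim-k^2(\log3)/4$ (Dean and Majumdar, 2006).

The three simulation designs of BKG satisfy conditions (i)–(iii), have diagonal $M$, and list the null effects last. Theorem 3(c) applies to the first two. Theorem 3(b) applies to the third, which has $k=7$. BKG report good selection rates with BIC tuning. This agrees with Corollary 2, since BIC is free to choose $\lambda$ outside (1.2).

## 6 Discussion

In the setting studied here, the BKG procedure tuned by BIC over a suitable grid selects consistently, and its first garrote step is enough to find the random effects. Its criterion does not account for this success, so an optimizer that came closer to the infimum could select less well. To obtain efficiency as well, it suffices to divide each random-effect weight by $\bar\Psi_{jj}$, repeat the E-step after the first $d$-step, and take $\lambda$ in the range (1.2).

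Several cases are not covered. We have not determined the limit of $\alpha_m$ when $\lambda$ is of order $\sqrt m$, or when $k=1$ and $\lambda$ lies between $m^{1/4}$ and $m^{1/2}$. Theorem 3 is proved only with the null effects listed last, and only for the algorithm of Section 3.2.1. We do not claim it for implementations that round small $d_j$ to zero, readmit removed effects, or also set to zero the column of $\Gamma$ belonging to a removed effect. (BKG mention this last relation, but their update (B.4) does not impose it.) Estimation of $\sigma^2$ and finite-sample performance are also outside our scope.

## APPENDIX A

### A.1 Regularity Conditions

(i) The triples $(X_i,Z_i,y_i)$ are independent and identically distributed, and follow (1.1) with $\sigma^2=1$ given the covariates. The dimensions $p,q$ are fixed, and $n_i$ and the entries of $X_i,Z_i$ are bounded.

(ii) $E(X_1'X_1)\succ0$, and the only symmetric $A$ with $Z_1AZ_1'=0$ almost surely is $A=0$.

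(iii) $s\ge1$, $k\ge1$ and $\Psi_{0,SS}\succ0$.

(iv) $\bar\phi=\phi^{\rm ML}+O_p(m^{-1})$, $\bar\Psi\succ0$, and no $\bar\beta_j$ is zero.

Condition (ii) allows $n_i<q$. It implies that $M$ and the Fisher information for $\phi$ are positive definite. The information is block diagonal in $\beta$ and $\Psi$.

Let $\mathcal B$ be a sufficiently small closed ball about $\phi_0$ among pairs $(\beta,\Psi)$ with $\Psi$ symmetric. The estimates $\phi^{\rm ML}$ and $\phi^{\rm or}$ are the minimizers of $f$ in $\mathcal B$ subject to $\Psi\succeq0$ and to the true submodel, respectively.

All norms are Euclidean. We argue for large $m$, on an event of probability arbitrarily close to one on which the finitely many $O_p$ bounds that we use hold with fixed constants. The positive constants $c,C$ may depend on this event and may change from line to line. They never depend on $m$ or on the iteration, and $o(1)$ terms are uniform over iterations.

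Put $e=e(\phi)=m^{-1/2}+|\phi-\phi_0|$. The central limit theorem and the uniform law of large numbers give, on $\mathcal B$,

$$|\nabla_\phi f|\le Cme,\qquad cmI\preceq\nabla_\phi^2f\preceq CmI,\qquad f(\phi)\ge f(\phi_0)+cme^2-C.\tag{A.1}$$

Write $G=\nabla_\Psi f$, so that $\partial f/\partial L_{jl}=2(GL)_{jl}$, and put $\hat M=m^{-1}\sum Z_i'Z_i$.

### A.2 Preliminary Lemmas

Let $v_i=Z_i'V_i^{-1}(y_i-X_i\beta)$ and $W_i=v_iv_i'-Z_i'V_i^{-1}Z_i$. Then $E_\theta(b_i\mid y_i)=L'v_i$ and $E_\theta(b_ib_i'\mid y_i)=I+L'W_iL$. For $\Delta=(\Delta_\beta,\Delta_L)$ it follows that

$$g_\theta(\theta+\Delta)=f(\theta)+\langle\nabla f(\theta),\Delta\rangle+\sum_i|X_i\Delta_\beta|^2+m\,\mathrm{tr}(\Delta_L'\hat M\Delta_L)+H[\Delta,\Delta],\tag{A.2}$$

where, with $A=\Delta_LL'$,

$$H[\Delta,\Delta]=\sum_i\left\{2\Delta_\beta'X_i'Z_iAv_i+\mathrm{tr}(Z_i'Z_iAW_iA')\right\}.$$

At $\phi_0$, both $v_i$ and $W_i$ have mean zero given the covariates. Their derivatives on $\mathcal B$ are bounded by $C(1+|y_i|^2)$. The symmetric bilinear form $H$ therefore satisfies

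$$|H[\Delta,\tilde\Delta]|\le Cme\,|\Delta|\left(|\tilde\Delta_\beta|+|\tilde\Delta_LL'|\right).\tag{A.3}$$

In particular, when $e=o(1)$ the Hessian of $g_\theta$ lies between $cmI$ and $CmI$.

**Lemma 1.** *Let $\lambda\le\Lambda=o(m)$ and $\Lambda\to\infty$. Suppose that an M-step starts with $e\le C\sqrt{\Lambda/m}$ and visits a point where $Q\le f(\phi_0)+C\Lambda$. This point and every later one satisfy $e\le C\sqrt{\Lambda/m}$ and $\lambda P\le C\Lambda$, and lie within $C\sqrt{\Lambda/m}$ of the start of their M-step.*

*Proof.* Neither minimization increases $Q$, and an E-step replaces its current value by $F\le Q$. The assumed bound on $Q$, and hence on $F$, therefore persists with the same constant. At any later point in $\mathcal B$, (A.1) then gives the bounds on $e$ and $\lambda P$. If the bound on $e$ holds at the start of an M-step, (A.2) gives $cm|\Delta|^2-C\sqrt{m\Lambda}\,|\Delta|\le C\Lambda$ for the displacement $\Delta$. Hence $|\Delta|\le C\sqrt{\Lambda/m}=o(1)$, and the new point is in $\mathcal B$. Induction completes the proof. □

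For $\nu=0$ we have $P(\theta_1)=p+q$, so Lemma 1 applies from the start.

**Lemma 2.** *In the setting of Lemma 1, put $\delta_t=F(\theta_t)-F(\theta_{t+1})$. Suppose that M-step $t$ removes no row, and let $\theta^+$ be the point reached by its first cycle. Then*

$$|\theta^+-\theta_t|\le C\sqrt{\delta_t/m},\qquad F(\theta^+)\le F(\theta_t)\le F(\theta^+)+C\delta_t.$$

*At $\theta^+$, for every nonzero row $j$ and every $l<j$,*

$$\begin{aligned}\mathrm{dist}(0,\partial_\beta F)+|(GL)_{jl}|&\le C\sqrt{m\delta_t},\\ |2(GL)_{jj}d_j+\lambda w_jd_j|&\le C\sqrt{m\delta_t}\,|L_j|+C\delta_t.\end{aligned}\tag{A.4}$$

*At every limit point of the iterates, the left sides of (A.4) vanish for the rows that are never removed.*

*Proof.* Each of the two steps minimizes the strongly convex function $Q$ over a convex set containing the current point. Together they lower $Q$ by at most $\delta_t$, so each has length at most $C\sqrt{\delta_t/m}$. The functions $g$ and $f$ agree to first order at $\theta_t$ and have Hessians of order $m$. Hence

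$$F(\theta_{t+1})\le Q(\theta^+)\le F(\theta^+)+C\delta_t,$$

while $F(\theta^+)\le Q(\theta^+)\le F(\theta_t)$. For the same reason, $\nabla g$ after either step is within $C\sqrt{m\delta_t}$ of $\nabla f(\theta^+)$.

After the $d$-step, $0\in\partial_\beta Q$ and $\langle\nabla_{L_j}g,L_j\rangle+\lambda w_jd_j=0$. The $\gamma$-step leaves $(\beta,d)$ unchanged and makes $\partial g/\partial L_{jl}=0$. These relations give (A.4). The last assertion follows because $\delta_t\to0$ and only finitely many M-steps remove a row. □

**Lemma 3.** *Let $\lambda\to\infty$, $\lambda=o(m)$ and $\lambda\le\Lambda\le\lambda+\sqrt m$. Suppose that $\phi\in\mathcal B$, that $\Psi$ vanishes outside $S\times S$, that $0\in\partial_\beta F$, and that $|G_{SS}|\le C\Lambda$. Then $e\le C(m^{-1/2}+\lambda/m)$, and $\beta$ has the true support. If $\Lambda=o(\sqrt m)$, then also $\phi=\phi^{\rm or}+o(m^{-1/2})$ and $|(G\Psi)_{jl}|\ge c\sqrt m$ for all $j\in N$ and $l\in S$.*

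*Proof.* For a null fixed effect, $\beta_j\,\partial f/\partial\beta_j\le0$. For the others, $|\partial f/\partial\beta_j|\le C\lambda$. Hence $\langle\nabla f(\phi),\phi-\phi_0\rangle\le C\Lambda|\phi-\phi_0|$, and strong convexity gives the bound on $e$.

It follows that $|\nabla_\beta f|\le C(\sqrt m+\lambda)$. For a null fixed effect this is smaller than $\lambda/|\bar\beta_j|\ge c\lambda\sqrt m$, so $\beta_j=0$. The gradient of $f$ within the true submodel is at most $C\Lambda$, so $|\phi-\phi^{\rm or}|\le C\Lambda/m$.

At $\phi^{\rm or}$, the score $m^{-1/2}G_{NS}$ has a normal limit. Its covariance is proportional to a Schur complement of the information, and so is nonsingular. Thus each $m^{-1/2}G_{jS}\Psi_{Sl}$ has a nondegenerate normal limit, and we may restrict our event so that these quantities are bounded away from zero. Moving from $\phi^{\rm or}$ to $\phi$ changes them by $o(1)$. □

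**Lemma 4.** *Let $\lambda\to\infty$ and $\lambda=o(m)$. For a suitable $C$, suppose that*

$$\lambda\bar\Psi_{jj}^{-\nu}>C\left(1+\lambda m^{-1/2}+m|\bar\Psi_{NN}|\right)\quad\text{for all }j\in N.\tag{A.5}$$

*Then the first $d$-step removes exactly the rows in $N$. It ends at a point where $e\le C(m^{-1/2}+\lambda/m)$, $P\le C$ and $Q\le f(\phi_0)+C(\sqrt m+\lambda)$.*

*Proof.* In this step the penalty on $u_j$ is $\lambda\bar\Psi_{jj}^{-\nu}u_j$. By (A.2), with $G$ evaluated at $\bar\phi$,

$$\frac12\frac{\partial g}{\partial u_j}=(G\bar\Psi)_{jj}+m\sum_l\hat M_{jl}(u_l-1)\bar\Psi_{lj}+H[\Delta,(0,E_{jj}\bar L)].\tag{A.6}$$

By (A.3), the last term is at most $C\sqrt m\,|\Delta|\,|\bar\Psi_{j\cdot}|$.

First restrict the problem by setting $u_N$ and the null fixed effects to zero. At $\beta=\beta_0$, $u_S=1$, the gradient of $g$ in the free variables is $O(\sqrt m)$ and that of the penalty is $O(\lambda)$. By strong convexity, the restricted minimizer is within $C(m^{-1/2}+\lambda/m)$ of that point.

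At the restricted minimizer, $|\nabla_\beta g|\le C(\sqrt m+\lambda)$, which is below the penalty slope of every null fixed effect. For $j\in N$ we have $|\bar\Psi_{j\cdot}|\le Cm^{-1/2}$, so (A.6) bounds $|\partial g/\partial u_j|$ by the right side of (A.5). The restricted minimizer therefore satisfies the optimality conditions of the full convex problem. This gives the bounds on $e$ and $P$. The bound on $Q$ follows by evaluating (A.2) at $\beta=\beta_0$, $u_S=1$, $u_N=0$, where $|\Delta|\le Cm^{-1/4}$. □

### A.3 Proof of Theorem 1

*Proof.* Write $a=a(\Psi)$. The leading minor of order $j$ of $LL'$ is $d_1^2\cdots d_j^2$. Thus $LL'\to\Psi$ forces $d_j\to d_j(\Psi)$ for $j<a$, which gives the lower bound in (a).

For the upper bound we may assume $a\le q$. Carry out $a-1$ steps of the Cholesky factorization of $\Psi$. The remaining Schur complement is semidefinite with first diagonal entry zero, so its first row and column vanish. Take a lower triangular factor of the rest of it, and place that factor in rows $a+1,\dots,q$ and columns $a,\dots,q-1$. The result is a lower triangular $L$ with $LL'=\Psi$ and $L_{jj}=0$ for all $j\ge a$. For $\epsilon>0$ the matrix $L+\epsilon I$ has the form $D\Gamma$, and letting $\epsilon\to0$ proves (a).

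By (a), $\inf F=\inf\underline F$, and the limit in (b) attains this value. Consequently $\sum w_jd_j\to\underline P(\tilde\Psi)$. The terms with $j<a(\tilde\Psi)$ have positive limits that already add up to $\underline P(\tilde\Psi)$, so the others tend to zero.

For (c), if $\Psi_{11}>0$ take $l=1$. Then $I+\epsilon E_{j1}$ is unit lower triangular, and the congruence preserves every leading minor. If $\Psi_{11}=0$, take any $l$ with $\Psi_{ll}>0$. The first diagonal entry remains zero along the curve, so $\underline P$ remains zero. □

### A.4 Proof of Theorem 2

*Proof.* On the part of $\mathcal B$ where $\Psi$ vanishes outside $S\times S$, we have $a(\Psi)=\min N$. There $\underline P$ is smooth, and its gradient is bounded because $w_j\le C$ for $j<\min N$. A local minimizer in this set therefore satisfies the hypotheses of Lemma 3 with $\Lambda=\lambda$.

Choose $j\in N$ with $j\ge2$. Along the curve in Theorem 1(c) the penalty is constant, while the derivative of $f$ at $\epsilon=0$ is $2(G\Psi)_{jl}\ne0$. This contradicts local minimality. □

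### A.5 Proof of Theorem 3

*Proof.* Put $a=s+1$, $R=L_{NN}$, $x=(\beta,L_{SS},L_{NS})$ and $\rho=m^{1/4}|R|$. A subscript $t$ denotes evaluation at $\theta_t$. The matrix $RR'$ is the Schur complement of $\Psi_{SS}$ in $\Psi$. On $\mathcal B$ we have $|R|^2\le Ce$, and $x$ is within $Ce$ of its true value.

By Lemma 1, $e\le C\sqrt{\lambda/m}$ throughout, so no row in $S$ is ever removed. Since $F$ decreases and $f\ge f(\bar\phi)-C$, we also have $P\le p+q+1$. Thus

$$|\theta_{t+1}-\theta_t|=o(m^{-1/4}),\qquad d_{j,t}\le(p+q+1)\bar d_j\le Cm^{-1/4}\quad(j\in N).\tag{A.7}$$

*Step 1: The initial estimate.* We use the standard limit theorem for a boundary point (Self and Liang, 1987). It states that $\sqrt m(\phi^{\rm ML}-\phi_0)$ equals, up to $o_p(1)$, the projection of its unconstrained counterpart onto the tangent cone in the information metric. For $\Psi$ this cone is $\{A:A_{NN}\succeq0\}$ (Yoshida and Yoshida, 2022, Example 2.5).

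Let $\xi\sim N(0,\mathcal C)$ be the limit of the $NN$ block of the unconstrained counterpart, so that $\mathcal C^{-1}$ is the efficient information. At $\phi^{\rm ML}$, the pair $(\sqrt m\,\Psi_{NN},\,G_{NN}/(2\sqrt m))$ then converges in law to the unique solution $(\Xi,Y)$ of the optimality conditions

$$\Xi\succeq0,\qquad Y\succeq0,\qquad \Xi Y=0,\qquad \Xi-\mathcal CY=\xi.$$

Hence $\sqrt m\,R_1R_1'\to\Xi$ in law. Put $\zeta=-\mathcal C^{-1}\xi$. Then $\Xi=0$ exactly when $\zeta\succeq0$, and in that case $Y=\zeta$. So $\Pr(\Xi=0)=\Pr(Y\succ0)=\alpha$.

At $\phi^{\rm ML}$ we have $G\Psi=0$. If $G_{NN}\succ0$, then $G$ has rank at least $k$, so $\Psi$ has rank $s$ and $\Psi_{NN}=\Psi_{NS}\Psi_{SS}^{-1}\Psi_{SN}$. This gives $|\bar\Psi_{NN}|\le C/m$, and Lemma 4 applies. Therefore $\liminf\alpha_m\ge\alpha$ in all three parts.

We also need the fact that, for fixed nonzero vectors $z$ and $\tilde z$,

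$$\Pr(\Xi\ne0,\ z'\Xi\tilde z=0)=0.\tag{A.8}$$

The semidefinite matrices of rank $r\ge1$ form a connected analytic manifold of codimension $(k-r)(k-r+1)/2$, on which $z'\Xi\tilde z$ is not identically zero. For each such $\Xi$, the symmetric $Y$ with $\Xi Y=0$ form a space whose dimension equals that codimension. The pairs with $z'\Xi\tilde z=0$ thus form a semialgebraic set of dimension less than $k(k+1)/2$. Its image under $(\Xi,Y)\mapsto\Xi-\mathcal CY$ has measure zero, which proves (A.8).

*Step 2: The excess of the criterion.* Let $F^*$ be the minimum of $F$ in $\mathcal B$ subject to $L_{NS}=0$ and $R=0$. By (A.1) the minimizer is interior, and it satisfies the hypotheses of Lemma 3 with $\Lambda=\lambda$. At this point, therefore, $|\partial f/\partial L_{j1}|\ge c\sqrt m$ for every $j\in N$. Changing the unpenalized entry $L_{j1}$ by a small multiple of $m^{-1/2}$ produces $x^{(j)}$ with

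$$F(x^{(j)},0)\le F^*-\kappa,\qquad e(x^{(j)},0)\le Cm^{-1/2},$$

for a constant $\kappa>0$. Here formula (3.1) is applied to any lower triangular $L$ with nonnegative diagonal.

*Assume from now on that some output selects the true random effects.* We shall obtain a contradiction on suitable events for the initial estimate. The assumption gives $F(\theta_t)\ge F^*$ for all $t$, so

$$U_t=F(\theta_t)-F^*+\kappa$$

is nonincreasing and satisfies $\kappa\le U_t\le C\lambda$. It also implies that $T=\min\{t:|R_t|\le m^{-1/2}\}$ is finite.

Let $P_0$ be the part of $P$ that belongs to the null fixed and random effects. The rest of $P$ is Lipschitz in $\phi$, and $F^*$ is at most the value of $F$ at the truth. Hence (A.1) and $\lambda\le\sqrt m$ give

$$me^2+\lambda P_0\le CU_t\tag{A.9}$$

at every visited point where $F\le F(\theta_t)$.

*Step 3: A descent inequality.* Suppose that $t<T$ and that M-step $t$ removes no row. Write $\theta^+=(x,R)$ for the point in Lemma 2, and let $\rho_+$ and $\Pi_+$ be the values there of $\rho$ and $\lambda\sum_{j\in N}w_jd_j$.

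Hold $R$ fixed and keep the removed rows at zero. Within $o(1)$ of the true value of $x$, the map $x\mapsto(\beta,\Psi_{SS},\Psi_{NS})$ has a uniformly invertible derivative, and $|G|=o(m)$. So $F(\cdot,R)$ is strongly convex there with modulus $cm$. By (A.4), and since $d_j\ge c$ for $j\in S$, it has a subgradient at $x$ of norm at most $C\sqrt{m\delta_t}$. For a surviving row $j\in N$ we conclude that $F(\theta_t)\le F(x^{(j)},R)+C\delta_t$.

By (A.1), adding $RR'$ to $\Psi_{NN}$ at $(x^{(j)},0)$ raises $f$ by at most $C(\rho_+^2+\rho_+^4)$. Thus

$$U_t\le C(\delta_t+\rho_+^2+\rho_+^4)+\Pi_+.\tag{A.10}$$

For $j\in N$, the nonzero entries in column $j$ of $L$ belong to $R$. Hence $|(GL)_{jj}|d_j\le Cme|R|^2$. Also $|L_j|\le|R|+Ce$. The second line of (A.4), together with (A.9), now gives

$$\Pi_+\le C\left(\sqrt{U_t}\,\rho_+^2+m^{1/4}\rho_+\sqrt{\delta_t}+\sqrt{U_t\delta_t}+\delta_t\right).$$

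Insert this in (A.10), use $\rho_+^2\le\sqrt{U_t/\kappa}\,\rho_+^2$, and absorb the factors $\sqrt{U_t}$ by the arithmetic–geometric mean inequality. The result is

$$U_t\le C\left(\delta_t+m^{1/4}\rho_+\sqrt{\delta_t}+\rho_+^4\right).\tag{A.11}$$

We sum this as in convergence proofs of Łojasiewicz type (Absil, Mahony and Andrews, 2005). Fix $r>0$, and let $h\ge C_1r^4$ for a sufficiently large constant $C_1$. Let $J$ be any set of times $t<T$ at which $\rho_t\le r$ and $U_t\ge h$. We claim that

$$\sum_{t\in J}e_t\le Cr^2h^{-1/2}+o(1),\tag{A.12}$$

where $C$ does not depend on $r$ or $h$.

At most $k$ of these M-steps remove a row, and they contribute $o(1)$. For the others, $\rho_+\le2r$, so the last term of (A.11) can be absorbed on the left. Since $\delta_t=o(\sqrt m)$, the first term is at most $m^{1/4}r\sqrt{\delta_t}$. Hence $U_t^2\le C\sqrt m\,r^2\delta_t$, and (A.9) yields

$$e_t\le C\sqrt{U_t/m}\le Cr^2(U_t-U_{t+1})U_t^{-3/2}.$$

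The sum of $(U_t-U_{t+1})U_t^{-3/2}$ over the times with $U_t\ge h$ is at most $\int_h^\infty U^{-3/2}dU+h^{-1/2}$. This proves (A.12).

*Step 4: Nearly conserved quantities.* Let $j>l\ge a$, and suppose that row $j$ survives M-step $t$. The final $\gamma$-step makes $\partial g/\partial L_{jl}=0$. With $\Delta=\theta_{t+1}-\theta_t$, (A.2) turns this into

$$m(\hat M\Delta_L)_{jl}=-(G_tL_t)_{jl}-H[\Delta,(0,E_{jl})].$$

Column $l$ of $L_t$ has norm at most $|R_t|$, so (A.1) and (A.3) give

$$|\{\hat M(L_{t+1}-L_t)\}_{jl}|\le Ce_t|R_t|.\tag{A.13}$$

It follows that, for $t<t'$,

$$m^{1/4}|R_{t'}-R_t|\le Cm^{1/4}\max_{j\in N,\ t\le\tau\le t'}d_{j,\tau}+C\sum_{t\le\tau<t'}e_\tau\rho_\tau+o(1).\tag{A.14}$$

To see this, set aside the at most $k$ M-steps that remove a row, which contribute $o(1)$ by (A.7). On each remaining stretch the set of surviving rows is fixed. Sum (A.13) over the stretch for a given column $l$, and invert the principal submatrix of $\hat M$ indexed by the surviving rows $j>l$. This bounds the change in the whole column in terms of that sum and the change in $d_l$.

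*Step 5: Parts (a) and (b).* Let $k\ge2$, fix $\eta>0$, and consider the event

$$|(\hat M\bar L)_{ja}|\ge(p+q+1)|\hat M_{ja}|\bar d_a+\eta m^{-1/4}\quad\text{for all }j>a.\tag{A.15}$$

We first show that $\rho$ is still bounded away from zero when the diagonal of $R$ has become negligible. Let $t_1$ be the smaller of $T$ and the first time at which $U_t<\sqrt\lambda$. The first term on the right of (A.14) is bounded, by (A.7). Choose a constant $r$ that exceeds this bound plus $\rho_1+1$.

If $t\le t_1$ and $\rho_\tau\le r$ for all $\tau<t$, then (A.12) with $h=\sqrt\lambda$ gives $\sum_{\tau<t}e_\tau=o(1)$, and (A.14) gives $\rho_t\le r$. By induction, $\sum_{\tau<t_1}e_\tau\rho_\tau=o(1)$. From (A.13) and (A.7),

$$(\hat ML_t)_{ja}=(\hat M\bar L)_{ja}+o(m^{-1/4})\tag{A.16}$$

for $j>a$ and $t\le t_1$, up to and including the first time at which row $j$ is zero.

Suppose that all rows $j>a$ are removed by time $t_1$, and apply (A.16) to the last of them at its time of removal. The left side is then $\hat M_{ja}d_{a,t}$, which contradicts (A.7) and (A.15). So some row $j>a$ survives at $t_1$, and (A.16) gives $\rho_{t_1}\ge c\eta$. In particular $t_1<T$. For $t\ge t_1$ we thus have $U_t<\sqrt\lambda$, and (A.9) gives

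$$d_{j,t}\le C\bar d_j/\sqrt\lambda=o(m^{-1/4})\qquad(j\in N).$$

Now take a small constant $r<c\eta$ with $C_1r^4\le\kappa$. Let $t_2$ be the last time in $[t_1,T)$ at which $\rho_t>r$. By (A.7), $\rho_{t_2+1}\ge r-o(1)$, whereas $\rho_T=o(1)$. Apply (A.12) with $h=\kappa$ to the times strictly between $t_2$ and $T$. Then (A.14) gives

$$r\le Cr^3+o(1),$$

with $C$ independent of $r$. For small $r$ this is the required contradiction. Hence no output selects the true random effects on the event (A.15).

It remains to find the probability of that event. The first column of $R_1$ is the first column of $R_1R_1'$ divided by $\bar d_a$. Letting $\eta\downarrow0$ and using Step 1, we obtain $\limsup\alpha_m\le1-\Pr(\Xi\in\mathcal O)$ for the open set

$$\mathcal O=\left\{A:\ A_{aa}>0,\ |(M_{NN}A)_{ja}|>(p+q+1)|M_{ja}|A_{aa}\text{ for all }j>a\right\}.$$

There is a vector $z$ with $z_a=1$ for which all the entries $(M_{NN}z)_j$, $j>a$, are as large as we please. So $\mathcal O$ contains a positive definite matrix of the form $zz'+\epsilon I$. Since $\Xi=\xi$ whenever $\xi\succ0$, we have $\Pr(\Xi\in\mathcal O)>0$, which proves (a).

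If $M_{ja}=0$ for all $j>a$, then (A.8) gives $\Pr(\Xi\in\mathcal O)=\Pr(\Xi\ne0)=1-\alpha$, which proves (b).

*Step 6: Part (c).* Let $k=1$ and $\epsilon_m=\lambda m^{-1/4}\to0$, and consider the event $\rho_1\ge\eta$. By (A.2) and (A.9), the displacement in M-step $t$ satisfies

$$cm|\Delta|^2\le C(me_t+\lambda)|\Delta|+CU_t.$$

Hence $|\rho_{t+1}-\rho_t|\le Cm^{-1/4}\sqrt{U_t}$.

In (A.10) we now have $\rho_+\le C$, $\Pi_+\le\lambda\rho_+/\eta$ and $\lambda\rho_+\le\lambda\rho_t+C\epsilon_m\sqrt{\delta_t}$. The last term is $o(U_t)$. Therefore $U_t\le C_2(\delta_t+\lambda\rho_t)$ for $t<T-1$.

Choose $c_2\le1/(2C_2)$ so small that $\lambda\rho_1\ge c_2U_1$, and let $t\le T$ be the last time with $\lambda\rho_t\ge c_2U_t$. For $t<\tau<T-1$ we have $U_{\tau+1}\le\{1-1/(2C_2)\}U_\tau$. Summing the increments of $\rho$ from $t$ to $T$ gives $\rho_t\le Cm^{-1/4}\sqrt{U_t}$. Thus $c_2U_t\le C\epsilon_m\sqrt{U_t}$, which contradicts $U_t\ge\kappa$.

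Letting $\eta\downarrow0$ gives $\limsup\alpha_m\le\Pr(\Xi=0)=1/2$. □

### A.6 Proof of Theorem 4

*Proof.* Since $|\bar\Psi_{NN}|\le Cm^{-1/2}$, the left side of (A.5) is at least $c\lambda m^{\nu/2}$ and the right side is $O(\sqrt m)$. Lemma 4 therefore applies, and after it Lemma 1 applies with $\Lambda=\lambda+\sqrt m$. In particular, no row in $S$ is ever removed.

At a limit point, Lemma 2 gives, for $l\le j$ in $S$,

$$(G\Psi)_{jl}=\sum_{r\le l}(GL)_{jr}L_{lr}=\begin{cases}0,&l<j,\\-\lambda w_jd_j/2,&l=j.\end{cases}$$

The linear map that sends a symmetric $A$ to the lower triangle of $A\Psi_{SS}$ is injective. Indeed, if $A\Psi_{SS}$ is strictly upper triangular, it is nilpotent and similar to a symmetric matrix, and hence is zero. The inverse map is bounded uniformly on $\mathcal B$. Therefore

$$|G_{SS}|\le C\lambda\max_{j\in S}w_jd_j\le C\lambda P\le C(\lambda+\sqrt m),$$

and Lemma 3 proves (a).

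For (b), it suffices by Lemma 3 to show that $w_jd_j\le C$ for $j\in S$. If the null effects are listed last, these weights are themselves bounded. If the first M-step stops after its first $d$-step, Lemma 4 gives $e(\theta_2)\le Cm^{-1/2}$ and $P(\theta_2)\le C$, so $F(\theta_2)\le f(\phi_0)+C\lambda$. Lemma 1 then applies from $\theta_2$ with $\Lambda=\lambda$ and gives $P\le C$. □

### A.7 Proofs of the Corollaries

*Proof of Corollary 1.* Take $j$ with $\beta_{0j}\ne0$. By Lemmas 1 and 2, $|\partial f/\partial\beta_j|=\lambda/|\bar\beta_j|\ge c\lambda$ at the output. This derivative vanishes at $\phi^{\rm or}$, so $|\hat\phi-\phi^{\rm or}|\ge c\lambda/m$. The oracle property would thus require $\lambda=o(\sqrt m)$, and Theorem 3(a) then rules it out. □

*Proof of Corollary 2.* Apply Lemma 1 to all grid values at once, with $\Lambda$ the largest of them. Every output is within $o(1)$ of $\phi_0$, so it retains all true effects and has $f\ge f(\phi_0)-C$. At the specified grid value, Theorem 4(a) gives the true model, with

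$$f\le f(\phi_0)+C(1+\lambda^2/m)=f(\phi_0)+o(\log m).$$

Any strictly larger model adds at least $\log m$ to the second term of (3.2), so it cannot be chosen. □
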